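# UNIVERSAL SPACES FOR SMOOTH AND ROTUND NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A separable reflexive Fréchet smooth space is constructed which contains every separable uniformly smooth Banach space isometrically. More generally, Gâteaux smoothness, Fréchet smoothness, strict convexity, local uniform rotundity and reflexivity can be preserved, in any combination, when an analytic family of separable spaces is embedded isometrically into one separable space. Uniform Gâteaux smoothness cannot be preserved, even for the family of smooth planes.

**Key words:** Differentiability of norms, rotundity, isometrically universal spaces, analytic sets.

**AMS:** 46B04, 46B20, 46B03, 54H05

This paper asks when a family of differentiable norms can be obtained by restricting a single differentiable norm on a separable space. Theorem 1 gives a necessary and sufficient condition, and treats rotundity and reflexivity at the same time. Corollary 1 applies it to the separable uniformly Gâteaux smooth, uniformly smooth and uniformly convex spaces. Theorem 2 shows that the resulting spaces can be neither uniformly Gâteaux smooth nor weakly uniformly rotund.

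The approach was suggested by [1], where uniform differentiability of a convex functional on a subset of its domain is related to rotundity of the conjugate and to continuity of the subdifferential. Here that subset is the union of the embedded unit spheres, and we prescribe the subdifferential on it before constructing the norm.

Szankowski [2] found a separable reflexive space containing all finite-dimensional spaces isometrically. Odell and Schlumprecht [3], answering a question of Bourgain, found one containing all separable uniformly convex spaces isomorphically. Argyros and Dodos [4] and Dodos and Ferenczi [5] developed an isomorphic theory for analytic families, and Godefroy [6] asked for an isometric one. The closest results to ours are Kurka's [7, 8, 9]. He proved isometric amalgamation theorems for reflexivity, separability of the dual, non-universality and strict convexity. We use his theorem from [8]. To our knowledge, the cases of Theorem 1 involving smoothness or local uniform rotundity are new. Indexing by a tree and interpolating are ideas from [4, 7], and our selection of functionals is in the spirit of [10].

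All spaces are real and nonzero. We write $B_X$, $S_X$ for the unit ball and sphere of $X$, and put
$$\Delta(x,y,r)=r^{-1}\big(\|x+ry\|+\|x-ry\|-2\big),\qquad x,y\in S_X,\ r>0 .$$
The space is *Gâteaux smooth* if $\Delta(x,y,r)\to0$ as $r\downarrow0$ for all $x,y$. It is *Fréchet smooth*, *uniformly Gâteaux smooth* or *uniformly smooth* if the limit is uniform in $y$, in $x$, or in both, respectively. For $f,f'\in B_{X^*}$, evaluating $f$ at $x+ry$ and $f'$ at $x-ry$ gives
$$\langle y,f-f'\rangle\le\Delta(x,y,r)+r^{-1}\big(2-\langle x,f+f'\rangle\big).\tag{1}$$
The space is *locally uniformly rotund* (LUR) if, for unit vectors, $\|x+y_m\|\to2$ implies $y_m\to x$. It is *weakly uniformly rotund* if, for unit vectors, $\|x_m+y_m\|\to2$ implies $x_m-y_m\to0$ weakly.

Let $SB$ be the set of nonzero closed subspaces of $C(2^{\mathbb N})$ with the Effros Borel structure. It represents all separable Banach spaces up to isometry. A subset is *analytic* if it is a Borel image of a Polish space. Fix Borel maps $e_i:SB\to C(2^{\mathbb N})$ such that $\{e_i(X)\}_{i\ge1}$ is a dense subset of $S_X$ (see [11, 12.13]).

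We shall use the following facts.

(a) A separable space $Z$ has an equivalent LUR norm $|\cdot|$ whose dual norm is strictly convex. If $Z^*$ is separable, the dual norm can be taken LUR. A strictly convex (LUR) dual norm has a Gâteaux (Fréchet) smooth predual norm. For a dual LUR norm, weak* convergence together with convergence of the norms implies norm convergence. A separable Fréchet smooth space has a separable dual. See [12, Chapter II].

Call an equivalent norm on $Z$ *regular* if it is LUR and Gâteaux smooth, and also Fréchet smooth when $Z^*$ is separable. Every equivalent norm can be approximated by regular ones within any factor greater than 1. Indeed, add a small multiple of $|\cdot|_*^2$ to the square of its dual norm, and then add a small multiple of $|\cdot|^2$ to the square of the resulting predual norm.

(b) *Šmulian's test.* Let $\Phi\subset Z^*$ be bounded and $g(z)=\sup_{\varphi\in\Phi}\langle z,\varphi\rangle$. Suppose that all sequences $\varphi_m\in\Phi$ with $\langle z,\varphi_m\rangle\to g(z)$ converge weak* (in norm) to the same $\varphi$. Then $g$ is Gâteaux (Fréchet) differentiable at $z$. To see this, choose $\varphi_y\in\Phi$ attaining $g(z+y)$ up to $\|y\|^2$ and note that
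$$0\le g(z+y)-g(z)-\langle y,\varphi\rangle\le\langle y,\varphi_y-\varphi\rangle+\|y\|^2 .$$

(c) If all members of an analytic subset of $SB$ have separable duals, they embed isometrically into one space $E$ with separable dual. If they are reflexive, $E$ can be taken reflexive [8, Theorem 1].

(d) Let $W$ be a weakly compact, convex, symmetric subset of a Banach space $F$, and let $\gamma_n$ be the gauge of $2^nW+2^{-n}B_F$. Then $\{s\in F:\sum_n\gamma_n(s)^2<\infty\}$, with the norm $(\sum_n\gamma_n^2)^{1/2}$, is reflexive [13, Lemma 1].

Our main result is the following.

**Theorem 1.** *Let $\mathcal P$ be any selection of the five properties: Gâteaux smooth, Fréchet smooth, strictly convex, LUR, reflexive. For a nonempty family $\mathcal C\subset SB$ the following are equivalent:*

*(i) there is a separable Banach space with the properties $\mathcal P$ which contains a linearly isometric copy of every member of $\mathcal C$;*

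*(ii) $\mathcal C$ is contained in an analytic subset of $SB$ all of whose members have the properties $\mathcal P$.*

The proof needs six lemmas. The first is an auxiliary renorming statement, obtained by the usual gluing of norms with convex functions (cf. [12]). It allows us to check smoothness and rotundity only on the embedded spheres.

**Lemma 1.** *Let $Z$ be a separable Banach space, $C\subset Z$ a nonempty bounded closed convex symmetric set, and $g$ a continuous seminorm with $g\le1$ on $C$. Put $A=\{z\in C:g(z)=1\}$. There is an equivalent norm $N$, equal to 1 on $A$, such that:*

1. *if $g$ is Gâteaux differentiable at each point of $A$, then $N$ is Gâteaux smooth;*
2. *if $Z^*$ is separable and $g$ is Fréchet differentiable at each point of $A$, then $N$ is Fréchet smooth;*
3. *if $z,z'\in A$ and $g(z+z')=2$ imply $z=z'$, then $N$ is strictly convex;*
4. *if $z\in A$, $c_m\in C$ and $g(z+c_m)\to2$ imply $c_m\to z$, then $N$ is LUR.*

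**Proof.** We begin with an observation. Suppose $\Psi$ is convex, $\Psi(0)=0$, and $\{\Psi\le1\}$ is the ball of an equivalent norm. If $\Psi$ is continuous and Gâteaux differentiable (of class $C^1$) near a unit vector, then the norm is Gâteaux (Fréchet) differentiable there. Indeed, the only norming functional at a nearby unit vector $y$ is $\Psi'(y)/\langle y,\Psi'(y)\rangle$.

Choose $r>0$ with $g\le\frac12$ on $rB_Z$, and let $h$ be the norm with ball $\overline{\operatorname{conv}}(C\cup rB_Z)$. Then $g\le h$, and $h\le1$ on $C$. If $g(z)=h(z)=1$, the weight of $rB_Z$ in convex combinations approximating $z$ must tend to zero. Hence $A=\{g=h=1\}$.

For $n\ge1$ put $t_n=2^{-n}$ and $h_n=(1-t_n)g+t_nh$. Choose regular norms $N_n$ with $h_n\le N_n\le(1+t_n^2)h_n$. Let $\chi_n(s)$ be the multiple of $\big(s-(1+t_n^2)^2\big)_+^2$ for which $\chi_n(1+4t_n^2)=2$, and set $\Psi=\sum_n\chi_n\circ N_n$. Then
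$$\big(\forall n:\ h_n(z)\le1+t_n^2\big)\ \Longrightarrow\ \Psi(z)\le1\ \Longrightarrow\ \big(\forall n:\ h_n(z)\le1+4t_n^2\big).\tag{2}$$
So $\{\Psi\le1\}$ is the ball of an equivalent norm $N_0$ with $g\le N_0\le\sup_n h_n/(1+t_n^2)$. Since $t(h-g)-t^2g\le(h-g)^2/(4g)$, we obtain
$$g\le N_0\le\frac{g+h}2,\qquad N_0\le g+\frac{(h-g)^2}{4g}\quad\text{where }g>0.\tag{3}$$

Let $N_0(z)=1$. If $g(z)<1$, only finitely many terms of $\Psi$ are nonzero near $z$, and the observation applies. If $g(z)=1$, then (2) gives $h(z)=1$, so $z\in A$. In that case (3) gives $0\le N_0(y)-g(y)=O(\|y-z\|^2)$, so $N_0$ is differentiable at $z$ in the same sense as $g$. Thus $N_0$ satisfies 1 and 2.

Next choose regular norms $M_j$ whose balls lie between $C$ and $C+j^{-1}B_Z$. Put $\psi_j=(M_j-1)_+$ and
$$\Theta=N_0^2+\sum_j\varepsilon_j\psi_j^2 ,$$
where the $\varepsilon_j>0$ are so small that the series and the series of derivatives converge uniformly on bounded sets. Let $N$ be the norm with ball $\{\Theta\le1\}$. Its sphere is $\{\Theta=1\}$, which contains $A$. By the observation, $N$ satisfies 1 and 2.

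Suppose $N(z)=N(z_m)=1$ and $N(w_m)\to1$, where $w_m=(z+z_m)/2$. As $\Theta$ is Lipschitz on bounded sets, $\Theta(w_m)\to1$. Therefore, for each of the nonnegative convex functions $\psi=N_0,\psi_1,\psi_2,\dots$,
$$\tfrac12\psi(z)^2+\tfrac12\psi(z_m)^2-\psi(w_m)^2\to0 .$$
This expression is at least $\frac14(\psi(z)-\psi(z_m))^2$. Hence $\psi(z_m)\to\psi(z)$ and $\psi(w_m)\to\psi(z)$.

If $z\notin C$, then $\psi_j(z)>0$ for some $j$, and $z_m\to z$ because $M_j$ is LUR. If $z\in C$, then $N_0(z)=1$, so $z\in A$ by (3). Moreover $\psi_j(z_m)\to0$ for every $j$, so there are $c_m\in C$ with $z_m-c_m\to0$. Then $N_0(z+c_m)\to2$, and (3) yields $g(z+c_m)\to2$. This proves 4. Taking $z_m$ constant proves 3. ∎

From now until the end of the proof of Theorem 1, $\mathcal C$ is a nonempty analytic set of spaces with the properties $\mathcal P$. We speak of the *Asplund case* if $\mathcal P$ includes Fréchet smoothness or reflexivity. In that case $E$ is the space given by (c), taken reflexive if $\mathcal P$ includes reflexivity. In the remaining case $E=C(2^{\mathbb N})$.

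Let $\mathcal N=\mathbb N^{\mathbb N}$. For a finite sequence $t$, the *cylinder* $[t]$ consists of the $\sigma\in\mathcal N$ extending $t$. We write $\sigma|n$ for the initial segment of length $n$, and $\sigma\wedge\tau$ for the length of the longest common initial segment of $\sigma$ and $\tau$. The metric $d(\sigma,\tau)=2^{-\sigma\wedge\tau}$ is complete.

**Lemma 2.** *There are subspaces $X_\sigma\subset E$, $\sigma\in\mathcal N$, which up to isometry are exactly the members of $\mathcal C$, and dense sequences $(x_i(\sigma))_i$ in $S_{X_\sigma}$, such that*
$$\|x_i(\sigma)-x_i(\tau)\|\le2^{-n}\qquad(i\le n\le\sigma\wedge\tau).\tag{4}$$
*Moreover, for all $i$ and all rational $r>0$ the functions*
$$\rho_{i,r}(\tau)=\sup\{\Delta(x_i(\tau),y,r):y\in S_{X_\tau}\},$$
$$R_{i,r}(\tau)=\sup\{\|x_i(\tau)-y\|:y\in S_{X_\tau},\ \|x_i(\tau)+y\|>2-r\}$$
*are continuous. In the Asplund case so is $\tau\mapsto\|u|_{X_\tau}\|$, for every $u\in E^*$.*

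**Proof.** Consider the sequences $(x_i)\in E^{\mathbb N}$ for which some $X\in\mathcal C$ satisfies $\|\sum q_ix_i\|=\|\sum q_ie_i(X)\|$ for all finite rational sequences $(q_i)$. They form an analytic set, hence a continuous image of a Polish space $P$. Define $x_i(\tau)$ for $\tau\in P$ accordingly, and let $X_\tau$ be their closed linear span.

The functions in the statement are Borel on $P$, because each supremum can be taken over the vectors $y=x_j(\tau)$. Refine the Polish topology so that all $\rho_{i,r}$ and $R_{i,r}$ become continuous [11, 13.11]. In the Asplund case do the same for $\|u|_{X_\tau}\|$, with $u$ in a countable dense subset of $E^*$. Continuity for all $u$ follows by uniform approximation.

Fix a complete metric on $P$ and put $U_\emptyset=P$. If $t$ has length $n-1$, write $U_t$ as the union of nonempty open sets $U_{tj}$, $j\in\mathbb N$, whose closures lie in $U_t$. Choose them of diameter at most $2^{-n}$, and such that $x_1,\dots,x_n$ oscillate on each by at most $2^{-n}$. Sending $\sigma$ to the point of $\bigcap_nU_{\sigma|n}$ defines a continuous surjection $\mathcal N\to P$. Composing with it gives the required family. ∎

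Let $L$ be the $\ell_1$-sum of the spaces $X_\sigma$, with canonical embeddings $T_\sigma:X_\sigma\to L$. An element of $L^*$ is a bounded family $s=(s(\tau))_\tau$ with $s(\tau)\in X_\tau^*$. We call it a *section*. On bounded sets of sections, weak* convergence is weak* convergence at each $\tau$.

We now extend every $k\in B_{X_\sigma^*}$ to a section. The extension is nonlinear in $k$, which is why no bases in the spaces $X_\sigma$ are needed.

Fix an equivalent strictly convex dual norm $|\cdot|\le\|\cdot\|$ on $E^*$, LUR in the Asplund case. For each $t$ of length $n\ge1$ fix $\sigma_t\in[t]$. For $a\in[-1,1]^{\mathbb N}$ let $u_t(a)$ be the unique minimizer on $B_{E^*}$ of
$$F_{t,a}(u)=|u|^2+n\max_{i\le n}|\langle x_i(\sigma_t),u\rangle-a_i| .$$
Put $u_\emptyset=0$. The map $u_t$ is odd. If $a^m\to a$, then $u_t(a^m)$ is a minimizing sequence for $F_{t,a}$. Hence it converges weak* to $u_t(a)$, and $|u_t(a^m)|\to|u_t(a)|$. So $u_t$ is weak* continuous, and norm continuous in the Asplund case.

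For $k\in B_{X_\sigma^*}$ put $a=a(\sigma,k)=(\langle x_i(\sigma),k\rangle)_i$ and define
$$\varphi_{\sigma,k}(\sigma)=k,\qquad \varphi_{\sigma,k}(\tau)=(1-2^{-n})\,u_{\sigma|n}(a)|_{X_\tau}\quad\text{if }\sigma\wedge\tau=n<\infty .$$
Let $\Phi$ be the set of all these sections. It is symmetric, and
$$\|\varphi_{\sigma,k}(\tau)\|\le1-d(\sigma,\tau).\tag{5}$$
If $v\in B_{E^*}$ extends $k$, then (4) gives
$$F_{\sigma|n,a}(u_{\sigma|n}(a))\le F_{\sigma|n,a}(v)\le|v|^2+n2^{-n}\le2.\tag{6}$$
Applying (4) and (6) at the level $\sigma\wedge\tau$, we get
$$|\langle x_i(\tau),\varphi_{\sigma,k}(\tau)\rangle-a_i|\le4/n\qquad(i\le n\le\sigma\wedge\tau).\tag{7}$$

Let $W_0$ be the set of all $s\in B_{L^*}$ such that
$$|\langle x_i(\tau),s(\tau)\rangle-\langle x_i(\tau'),s(\tau')\rangle|\le8/n\qquad(i\le n\le\tau\wedge\tau').\tag{8}$$
This set is convex, symmetric and weak* compact. It is weak* metrizable, since the vectors $T_\tau x_i(\tau)$ with $\tau$ in a countable dense set separate its points.

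**Lemma 3.** *We have $\Phi\subset W_0$. If $\sigma_m\to\sigma$ and $a(\sigma_m,k_m)\to a$, then $a=a(\sigma,k)$ for some $k\in B_{X_\sigma^*}$, and $\varphi_{\sigma_m,k_m}\to\varphi_{\sigma,k}$ weak\*. In the Asplund case the convergence holds in norm, uniformly in $\tau$, outside each cylinder containing $\sigma$.*

**Proof.** Let $i\le n\le\tau\wedge\tau'$. If $\tau,\tau'\in[\sigma|n]$, then (8) for $\varphi_{\sigma,k}$ follows from (7). Otherwise $\sigma\wedge\tau=\sigma\wedge\tau'<n$. The two values of the section are then restrictions of one element of $B_{E^*}$, and (4) applies.

Write $a^m=a(\sigma_m,k_m)$. The inequalities $|\sum q_ia_i^m|\le\|\sum q_ix_i(\sigma_m)\|$ pass to the limit and yield $k$. Once $\sigma_m\in[\sigma|n]$, the values of $\varphi_{\sigma_m,k_m}$ outside $[\sigma|n]$ are given by the finitely many functionals $u_{\sigma|j}(a^m)$, $j<n$. So convergence there follows from continuity of the maps $u_t$. Weak* convergence at $\tau=\sigma$ follows from (7). ∎

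In the Asplund case let $W$ be the weak* closed convex hull of $\Phi$. In the remaining case let $W=W_0$. Thus always $\Phi\subset W\subset W_0$.

A *step section* is a finite sum of sections $\tau\mapsto1_{[t]}(\tau)\,u|_{X_\tau}$ with $u\in E^*$. Let $Y$ be the norm closure of the step sections in $L^*$. In the Asplund case $Y$ is separable, and by Lemma 2 the function $\tau\mapsto\|s(\tau)\|$ is continuous for every $s\in Y$.

**Lemma 4.** *In the Asplund case $W\subset Y$. If $E$ is reflexive, $W$ is weakly compact.*

**Proof.** First we show that $\varphi_{\sigma,k}\in Y$. Let $v$ be the unique extension of $k$ in $B_{E^*}$ with least $|v|$. By (6) and (4), every weak* cluster point of $(u_{\sigma|n}(a))_n$ extends $k$, and $\limsup_n|u_{\sigma|n}(a)|\le|v|$. Hence $u_{\sigma|n}(a)\to v$ weak*, and then in norm by (a). Replacing the values of $\varphi_{\sigma,k}$ on $[\sigma|n]$ by the restrictions of $v$ gives step sections converging in norm to $\varphi_{\sigma,k}$.

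Now take any sequence $\varphi_m=\varphi_{\sigma_m,k_m}$. After passing to a subsequence, $a^m=a(\sigma_m,k_m)$ converges and one of the following holds:

($\alpha$) $\sigma_m\to\sigma$ for some $\sigma$;

($\beta$) all $\sigma_m$ extend one sequence $t$ of length $n\ge0$, and the cylinders $[\sigma_m|(n+1)]$ are pairwise disjoint.

In case ($\alpha$), $\varphi_m$ converges weak* to some $\varphi\in\Phi$ by Lemma 3. In case ($\beta$), let $s_m$ equal $\varphi_m$ outside $[t]$, and let it be given by the restrictions of $(1-2^{-n})u_t(a^m)$ on $[t]$. These step sections converge in norm. The sections $\varphi_m-s_m$ are bounded and disjointly supported, hence weakly null. So $\varphi_m$ converges weakly to an element of $Y$.

Since $W_0$ is metrizable, the weak* closure $D$ of $\Phi$ therefore lies in $Y$. Each point of $W$ is the barycentre of a Radon probability measure on $(D,w^*)$. As $D$ is norm separable and closed balls are weak* closed, this barycentre is a Bochner integral. Hence $W$ is the norm closed convex hull of $D$, and $W\subset Y$.

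Let $E$ be reflexive. By the theorems of Eberlein–Šmulian and Krein, it suffices to show that the convergence in case ($\alpha$) is weak. Let $K$ be the weak* closure in $Y^*$ of the functionals $T_\tau y$, $y\in B_{X_\tau}$. It is compact and metrizable, and $Y$ embeds isometrically in $C(K)$. By dominated convergence we need only check that $\xi(\varphi_m)\to\xi(\varphi)$ for each $\xi=\lim_lT_{\tau_l}y_l$ in $K$.

If infinitely many $\tau_l$ avoid some cylinder containing $\sigma$, this follows from the uniform convergence in Lemma 3. Otherwise $\tau_l\to\sigma$, and we may assume that $y_l\to y$ weakly in $E$. If $u\in E^*$ vanishes on $X_\sigma$, then $|\langle y_l,u\rangle|\le\|u|_{X_{\tau_l}}\|\to0$. Thus $y\in X_\sigma$. Now $\xi$ agrees with $T_\sigma y$ on step sections, hence on $Y$, and weak* convergence of $\varphi_m$ finishes the proof. ∎

For $v\in L$ and $n\ge1$ put
$$p(v)=\sup_{s\in W}\langle v,s\rangle,\qquad \|v\|_n=2^np(v)+2^{-n}\|v\|_L,$$
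$$\|v\|_Z=\inf\Big\{\big(\textstyle\sum_n\|v_n\|_n^2\big)^{1/2}:\ v=\sum_nv_n\ \text{(a finite sum)}\Big\}.$$
Let $Z$ be the completion of $L$ modulo the kernel of this seminorm. We keep the same notation for elements of $L$ and their images in $Z$. Clearly
$$\|v\|_Z\le2^np(v)+2^{-n}\|v\|_L\quad(n\ge1),\qquad\|v\|_Z\le3\|v\|_L.\tag{9}$$

**Lemma 5.** *The maps $\tau\mapsto T_\tau x_i(\tau)\in Z$ are continuous, and $Z$ is separable. We have $W\subset B_{Z^*}$. On $W$ the weak\* topologies of $L^*$ and $Z^*$ coincide, and norm convergence in $L^*$ implies norm convergence in $Z^*$. In the Asplund case $Z^*$ is separable. If $E$ is reflexive, so is $Z$.*

**Proof.** Continuity follows from (8) and (9). It implies separability, since these vectors span a dense subspace.

The dual norm of $\|\cdot\|_n$ is the gauge $\gamma_n$ of $2^nW+2^{-n}B_{L^*}$. By the definition of $\|\cdot\|_Z$,
$$Z^*=\Big\{s\in L^*:\ \|s\|_{Z^*}^2=\sum_n\gamma_n(s)^2<\infty\Big\}.$$
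On $W$ we have $\gamma_n\le2^{-n}$, so $W\subset B_{Z^*}$. The weak* topologies agree because $L$ is dense in $Z$. The assertion on norm convergence follows from
$$\gamma_n(s-s')\le\min(2^{1-n},\,2^n\|s-s'\|_{L^*})\qquad(s,s'\in W).$$

Every $s\in Z^*$ lies within $2^{-n}\gamma_n(s)$ of the span of $W$, in the norm of $L^*$. In the Asplund case, therefore, $Z^*\subset Y$, and $Z^*$ embeds isometrically in the $\ell_2$-sum of the separable spaces $(Y,\gamma_n)$. The last assertion follows from Lemma 4 and (d). ∎

We shall apply Lemma 1 in $Z$ to
$$g(z)=\sup_{\varphi\in\Phi}\langle z,\varphi\rangle,\qquad C=\overline{\operatorname{conv}}\bigcup_\sigma T_\sigma S_{X_\sigma}.$$
Here $g$ is a continuous seminorm and $g(T_\sigma x)=\|x\|$. So $g\le1$ on $C$, and $C$ is bounded by (9). The next lemma shows that taking the closed convex hull creates no new points with $g=1$.

**Lemma 6.** *The set $A=\{z\in C:g(z)=1\}$ equals $\bigcup_\sigma T_\sigma S_{X_\sigma}$.*

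**Proof.** Let $z\in A$. Write $z=\lim v_l$, where each $v_l$ is a convex combination $\sum_j\lambda_jT_{\tau_j}y_j$ of unit vectors, and let $\mu_l=\sum_j\lambda_j\delta_{\tau_j}$. Choose $\sigma_m,k_m$ with $\langle z,\varphi_{\sigma_m,k_m}\rangle>1-2^{-m}$. By (5),
$$\limsup_l\int d(\sigma_m,\tau)\,d\mu_l(\tau)\le2^{-m}.$$
Hence $d(\sigma_m,\sigma_{m'})\le2^{-m}+2^{-m'}$. So $\sigma_m$ converges to some $\sigma$, and $\mu_l([\sigma|n])\to1$ for every $n$.

We claim that $\langle z,s\rangle=0$ whenever $s\in W$ and $s(\sigma)=0$. In the Asplund case $\|s(\cdot)\|$ is bounded and continuous, so
$$|\langle v_l,s\rangle|\le\int\|s(\tau)\|\,d\mu_l(\tau)\to0 .$$
In the remaining case let $s_m$ equal $s$ outside $[\sigma|m]$ and zero on it. Then $s_m\in W_0=W$. Indeed, (8) needs checking only for $\tau\in[\sigma|m]$ and $\tau'\notin[\sigma|m]$. There $\tau\wedge\tau'=\sigma\wedge\tau'$, and it follows from (8) for $s$ at the pair $\sigma,\tau'$. Now $\langle z,s_m\rangle=0$ and $s_m\to s$ weak*, which proves the claim.

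The map $s\mapsto s(\sigma)$ is a weak* continuous affine surjection of the compact set $W$ onto $B_{X_\sigma^*}$. By the claim, applied to $(s-s')/2$, the restriction of $z$ to $W$ factors through this map. The induced function on $B_{X_\sigma^*}$ is affine, odd and weak* continuous. By the Banach–Dieudonné theorem it is given by some $x\in X_\sigma$.

Thus $z-T_\sigma x$ vanishes on $W$, and $p(v_l-T_\sigma x)\to0$. By (9), $\|z-T_\sigma x\|_Z\le2^{-n}(1+\|x\|)$ for every $n$. So $z=T_\sigma x$, and $\|x\|=g(z)=1$. The reverse inclusion is clear. ∎

**Proof of Theorem 1.** Assume (i), and let $U$ be the space in question. Consider the pairs $(X,(z_i))\in SB\times U^{\mathbb N}$ with $\|\sum q_iz_i\|=\|\sum q_ie_i(X)\|$ for all finite rational $(q_i)$. They form a Borel set. Its projection to $SB$ is analytic and consists of the spaces which embed isometrically in $U$. All five properties pass to closed subspaces, so (ii) holds.

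Assume (ii). We may suppose that $\mathcal C$ itself is analytic. Let $Z,C,g$ be as above and let $N$ be the norm from Lemma 1. Since $N=1$ on $A$, every $T_\sigma$ is an isometry into $(Z,N)$. Separability, and reflexivity if required, follow from Lemma 5. It remains to verify the relevant hypotheses of Lemma 1. By Lemma 6 we may do so at a point $z=T_\sigma x$, $x\in S_{X_\sigma}$.

*Gâteaux smoothness.* Let $k$ be the unique norming functional of $x$ in $X_\sigma^*$, and put $\varphi=\varphi_{\sigma,k}$. Suppose that $\varphi_m=\varphi_{\sigma_m,k_m}$ and $\langle z,\varphi_m\rangle\to1$. By (5), $\sigma_m\to\sigma$. By Lemma 3, each cluster point of $a(\sigma_m,k_m)$ has the form $a(\sigma,k')$ with $\langle x,k'\rangle=1$, so $k'=k$. Hence $a(\sigma_m,k_m)\to a(\sigma,k)$ and $\varphi_m\to\varphi$ weak*. By Lemma 5 and (b), $g$ is Gâteaux differentiable at $z$.

*Fréchet smoothness.* Here $Z^*$ is separable. Keep the preceding notation. By Lemma 5 and (b), it suffices to prove that $\varphi_m\to\varphi$ in the norm of $L^*$. Suppose not. Then, along a subsequence, there are $\tau_m$ such that $f_m=\varphi_m(\tau_m)$ and $f_m'=\varphi(\tau_m)$ satisfy $\|f_m-f_m'\|\ge c>0$. Lemma 3 forces $\tau_m\to\sigma$. By (7), both $\langle x_i(\tau_m),f_m\rangle$ and $\langle x_i(\tau_m),f_m'\rangle$ tend to $\langle x_i(\sigma),k\rangle$. So (1) and the continuity of $\rho_{i,r}$ give
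$$c\le\rho_{i,r}(\sigma)+2r^{-1}\big(1-\langle x_i(\sigma),k\rangle\big)$$
for all $i$ and rational $r>0$. Given $\varepsilon>0$, choose $r$ with $\sup_{y\in S_{X_\sigma}}\Delta(x,y,r)<\varepsilon$, and then $i$ with $\|x_i(\sigma)-x\|<\varepsilon r$. The right side is at most $5\varepsilon$, a contradiction for small $\varepsilon$.

*Strict convexity.* Let $z'=T_\tau y\in A$ and $g(z+z')=2$. There are sections $\varphi_{\sigma_m,k_m}$ whose values at both $z$ and $z'$ tend to 1. By (5), $\sigma=\tau$. Thus $\|x+y\|=2$, and $x=y$.

*Local uniform rotundity.* We first prove the following implication for $\varphi_m\in\Phi$ and $y_m\in S_{X_{\tau_m}}$:
$$\langle z,\varphi_m\rangle\to1,\quad\langle T_{\tau_m}y_m,\varphi_m\rangle\to1\quad\Longrightarrow\quad T_{\tau_m}y_m\to z.\tag{10}$$
By (5), $\tau_m\to\sigma$. Given $\varepsilon>0$, choose a rational $r\in(0,\varepsilon)$ such that $y\in S_{X_\sigma}$ and $\|x+y\|>2-2r$ imply $\|x-y\|\le\varepsilon$. Choose $i$ with $\|x_i(\sigma)-x\|<r$. Then $R_{i,r}(\sigma)\le2\varepsilon$. By (8),
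$$\liminf_m\langle x_i(\tau_m),\varphi_m(\tau_m)\rangle\ge1-\|x_i(\sigma)-x\|>1-r .$$
Hence $\|x_i(\tau_m)+y_m\|>2-r$ for large $m$. Continuity of $R_{i,r}$ gives $\limsup_m\|y_m-x_i(\tau_m)\|\le2\varepsilon$. Since $T_{\tau_m}x_i(\tau_m)\to T_\sigma x_i(\sigma)$ in $Z$, (9) yields $\limsup_m\|T_{\tau_m}y_m-z\|_Z\le9\varepsilon$. This proves (10).

Now let $c_m\in C$ and $g(z+c_m)\to2$. We may assume that each $c_m$ is a convex combination of vectors $T_\tau y$ with $\|y\|=1$. Choose $\varphi_m\in\Phi$ whose values at $z$ and at $c_m$ tend to 1. Given $\varepsilon>0$, (10) provides $\eta>0$ such that, for large $m$, every such vector with $\langle T_\tau y,\varphi_m\rangle>1-\eta$ lies within $\varepsilon$ of $z$. The other vectors have total weight at most $(1-\langle c_m,\varphi_m\rangle)/\eta$ in $c_m$, and this tends to zero. Hence $c_m\to z$, and the theorem is proved. ∎

**Corollary 1.**

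1. *There is an equivalent Gâteaux smooth norm on $C[0,1]$ under which it contains every separable uniformly Gâteaux smooth Banach space isometrically.*
2. *There is a separable reflexive Fréchet smooth space containing every separable uniformly smooth Banach space isometrically.*
3. *There is a separable reflexive LUR space containing every separable uniformly convex Banach space isometrically.*
4. *There is a separable reflexive space, both LUR and Fréchet smooth, containing isometrically every separable Banach space which is both uniformly convex and uniformly smooth.*

**Proof.** The function $\Delta$ is nondecreasing in $r$ and 2-Lipschitz in $y$. Thus $X\in SB$ is uniformly Gâteaux smooth exactly when
$$\forall j\ \forall n\ \exists r\in\mathbb Q_{>0}\ \forall i:\quad\Delta(e_i(X),e_j(X),r)\le1/n .$$
Moving $\forall j$ after $\exists r$ describes uniform smoothness. Uniform convexity says that for each $n$ there is a rational $r>0$ such that, for all $i,j$, the inequality $\|e_i(X)+e_j(X)\|>2-r$ implies $\|e_i(X)-e_j(X)\|\le1/n$. All these conditions are Borel. Uniformly smooth spaces and uniformly convex spaces are reflexive, so Theorem 1 gives 2–4.

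It also gives a separable Gâteaux smooth space $U$ containing all the spaces in 1. Embed $U$ canonically in $C(K)$, where $K=(B_{U^*},w^*)$. Apply Lemma 1 with $C=B_U$ and
$$g(f)=\max_{k\in K}\tfrac12\big(f(k)-f(-k)\big).$$
Here $A=S_U$. If $z\in S_U$ and $\langle z,k_m\rangle\to1$, then $k_m$ converges in $K$ to the norming functional of $z$. So $g$ is Gâteaux differentiable at $z$ by (b). We obtain an equivalent Gâteaux smooth norm on $C(K)$ extending the norm of $U$. Finally, $K$ is an uncountable compact metrizable space, so $C(K)$ is isomorphic to $C[0,1]$ by Milutin's theorem [14, Section 4.4]. ∎

In particular, every smooth finite-dimensional normed space is a subspace of the space in part 2. This is a smooth counterpart of Szankowski's theorem.

**Remark.** The word "uniformly" cannot be omitted from parts 1 and 2. By [15], a separable space containing all separable reflexive Fréchet smooth spaces isometrically contains every separable Banach space isometrically, and so is not smooth. The next corollary shows that the first uncountable density is enough. It does not use the continuum hypothesis.

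**Corollary 2.** *For each $\mathcal P$ as in Theorem 1 there is a Banach space of density $\aleph_1$ with the properties $\mathcal P$ which contains isometrically every separable Banach space with these properties.*

**Proof.** Each of the four geometric properties asserts a Borel condition for all points, or all pairs of points, of $S_X$. Hence it defines a coanalytic subset of $SB$. Reflexivity is coanalytic by [16, Corollary 3.3]. A coanalytic set is a union of $\aleph_1$ Borel sets [11]. Apply Theorem 1 to each of these and take the $\ell_2$-sum of the resulting spaces. All five properties are preserved by $\ell_2$-sums. ∎

Theorem 1 fails for uniform Gâteaux smoothness. The obstruction is the uniform control of the derivative which, for general convex functionals, is the subject of [1, Theorems 2 and 5]. Let $\mathfrak d$ be the least cardinality of a subset of $\mathbb N^{\mathbb N}$ such that every sequence in $\mathbb N^{\mathbb N}$ is eventually dominated by one of its members. A diagonal argument shows that $\mathfrak d$ is uncountable.

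**Theorem 2.** *Let $U$ be a Banach space containing an isometric copy of every smooth, strictly convex, two-dimensional space. If $U$ is uniformly Gâteaux smooth or weakly uniformly rotund, then its density is at least $\mathfrak d$. In particular, $U$ is not separable.*

**Proof.** For a real function $u$ on $S_U$ put
$$\omega_u(\eta)=\sup\{|u(x)-u(y)|:x,y\in S_U,\ \|x+y\|\ge2-\eta\}.$$
We first find a family $\mathcal U$ of at most $\operatorname{dens}U$ odd functions on $S_U$, with no common zero, such that $\omega_u(\eta)\to0$ as $\eta\downarrow0$ for each $u\in\mathcal U$.

In the weakly uniformly rotund case take a separating family of at most $\operatorname{dens}U$ continuous linear functionals. In the uniformly Gâteaux smooth case take $u(x)=\langle h,Jx\rangle$, where $Jx$ is the norming functional of $x$ and $h$ runs through a dense subset of $S_U$. If $\|x+y\|\ge2-\eta$, a norming functional of $x+y$ is at least $1-\eta$ at both $x$ and $y$. Comparing it with $Jx$ and $Jy$ by (1), we get
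$$\omega_u(\eta)\le2\sup_{x\in S_U}\Delta(x,h,r)+2\eta/r\qquad(r>0),$$
as required.

Suppose that $\operatorname{dens}U<\mathfrak d$. For $u\in\mathcal U$ choose $b_u\in\mathbb N^{\mathbb N}$ with $(n2^n+1)\,\omega_u(4/b_u(n))\le1/n$. Some $b\in\mathbb N^{\mathbb N}$ exceeds each $b_u$ infinitely often. With $\delta_n=1/b(n)$ we have
$$\liminf_n\,(n2^n+1)\,\omega_u(4\delta_n)=0\qquad(u\in\mathcal U).\tag{11}$$

We construct a smooth, strictly convex plane which is approximated very rapidly by polygonal ones. Let $(\theta_l)$ be dense in $[0,\pi)$, with $\theta_1=0$ and $\theta_2=\pi/2$. Let $\nu$ be a random positive integer taking every value with positive probability, and each of the values 1 and 2 with probability at least $\frac13$. Let $r_1,r_2,\dots$ be independent symmetric signs, independent of $\nu$. Choose the law of $\nu$ and numbers $\varepsilon_j>0$ so that
$$\varepsilon_j>\sum_{l>j}\varepsilon_l,\qquad2\,\mathbb P(\nu>n)+\sum_{j>n}\varepsilon_j\le\delta_n/3\quad(n\ge2).$$
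Put $\theta=\theta_\nu+\sum_j\varepsilon_jr_j$ and define on $\mathbb R^2$
$$\|x\|=\mathbb E\,|x_1\cos\theta+x_2\sin\theta| .$$
This norm is at least one third of the Euclidean norm. It is smooth because $\theta$ has no atoms. It is strictly convex because $\theta$ has full support modulo $\pi$.

For $n\ge2$ define $q_n$ by the same formula, with $\theta_{\min(\nu,n)}+\sum_{j\le n}\varepsilon_jr_j$ in place of $\theta$. Then $|q_n(x)-\|x\||\le\delta_n\|x\|$. The new angle takes at most $n2^n$ values. So at most $n2^n$ lines through the origin cut the plane into convex sectors, on each of which $q_n$ is linear. If unit vectors $x,y$ lie in one closed sector, then
$$\|x+y\|\ge q_n(x)+q_n(y)-2\delta_n\ge2-4\delta_n .$$

Regard this plane as a subspace of $U$, and fix a unit vector $x$ in it. One can pass from $x$ to $-x$ along its unit circle in at most $n2^n+1$ steps, each within one sector. Therefore
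$$2|u(x)|=|u(x)-u(-x)|\le(n2^n+1)\,\omega_u(4\delta_n)\qquad(u\in\mathcal U,\ n\ge2).$$
By (11), $x$ is a common zero of $\mathcal U$. This contradiction proves the theorem. ∎

## References

[1] HO DUC VIET: Remarks on subdifferentials of convex functionals, Comment. Math. Univ. Carolinae 16 (1975), 641–661.

[2] A. SZANKOWSKI: An example of a universal Banach space, Israel J. Math. 11 (1972), 292–296.

[3] E. ODELL, TH. SCHLUMPRECHT: A universal reflexive space for the class of uniformly convex Banach spaces, Math. Ann. 335 (2006), 901–916.

[4] S.A. ARGYROS, P. DODOS: Genericity and amalgamation of classes of Banach spaces, Adv. Math. 209 (2007), 666–748.

[5] P. DODOS, V. FERENCZI: Some strongly bounded classes of Banach spaces, Fund. Math. 193 (2007), 171–179.

[6] G. GODEFROY: Analytic sets of Banach spaces, Rev. R. Acad. Cien. Serie A Mat. 104 (2010), 365–374.

[7] O. KURKA: Amalgamations of classes of Banach spaces with a monotone basis, arXiv:1504.06862.

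[8] O. KURKA: Zippin's embedding theorem and amalgamations of classes of Banach spaces, arXiv:1507.03899.

[9] O. KURKA: Non-universal families of separable Banach spaces, arXiv:1508.05059.

[10] N. GHOUSSOUB, B. MAUREY, W. SCHACHERMAYER: Slicings, selections and their applications, Canad. J. Math. 44 (1992), 483–504.

[11] A.S. KECHRIS: Classical Descriptive Set Theory, Springer, New York 1995.

[12] R. DEVILLE, G. GODEFROY, V. ZIZLER: Smoothness and Renormings in Banach Spaces, Longman, Harlow 1993.

[13] W.J. DAVIS, T. FIGIEL, W.B. JOHNSON, A. PEŁCZYŃSKI: Factoring weakly compact operators, J. Funct. Anal. 17 (1974), 311–327.

[14] F. ALBIAC, N.J. KALTON: Topics in Banach Space Theory, Springer, New York 2006.

[15] O. KURKA: Genericity of Fréchet smooth spaces, arXiv:1109.5726.

[16] B. BOSSARD: A coding of separable Banach spaces. Analytic and coanalytic families of Banach spaces, Fund. Math. 172 (2002), 117–152.
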